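# The Exact Stability Threshold of Federated Learning via Indirect Server-Client Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) can run without a communication infrastructure if mobile transporters carry the models, as in the FedEx framework of Bian, Shen and Xu. The existing guarantees for FedEx assume bounded gradients and are informative only when little training takes place during one tour. In this paper, we ask how strongly the server must damp the delivered updates for the global model to settle, however long the tours are. We answer this question exactly for smooth strongly convex losses and every route plan with at least two clients per transporter. The largest safe server learning rate is $1/\rho$, where $\rho$ is the spectral radius of a weighted graph that records which updates are in transit at the same time. For FedEx-Sync, $\rho=3$. For FedEx-Async, $\rho$ lies between $2\chi+1$ and $2\chi+4$, where $\chi^2$ is the ratio of the arithmetic to the harmonic mean of the clients' round-trip times. Hence no constant rate is safe on all route plans, although we prove that such a rate exists for quadratic losses. The analysis also yields a waiting rule that makes the rate $1/7$ safe on every plan and raises the FedEx routing objective by at most a factor $4/3$.

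## I. Introduction

Federated Learning (FL) lets distributed clients train a common model while keeping their data local, and it saves communication by taking many local steps between two aggregations [1]. Bian, Shen and Xu [2], [3] extended FL to areas with no communication infrastructure. In their FedEx framework, each mobile transporter repeatedly tours a group of clients. It hands out the global model on one tour and collects the resulting updates on the next. The transporters either wait for each other (FedEx-Sync) or leave again immediately (FedEx-Async).

A distinctive feature of FedEx is that the round-trip time (RTT) of a transporter fixes three things at once: how often its clients report, how stale their reports are, and how many local steps each report contains. Flying is much slower than computing, so this number of steps can be very large. The convergence bound in [2] then exceeds the assumed bound on the gradients, and it no longer tells us whether the global model settles. A standard safeguard is to multiply the updates by a server learning rate $\gamma$ [4]. This raises the question of which rates a given route plan can tolerate.

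Despite a large literature on asynchronous optimization, existing results do not answer it.

- For nonexpansive iterations with delays of at most $\tau$ updates, steps below $1/(2\tau+1)$ suffice for one operator [5] or for operators with a common fixed point [6]; see [7] for refinements. This shows that $\gamma<1/3$ is sufficient for FedEx-Sync. In FedEx-Async, however, the groups generally share no fixed point, and $\tau$ grows linearly with the ratio of the RTTs.
- For single gradient steps, a square-root dependence on the maximum delay suffices [8]. With a shared objective, even a delay-independent step was recently shown to suffice [9].
- Several local steps need not form a gradient step. Charles and Rush [10] showed this and exhibited circular server dynamics on non-convex losses. They did not consider delays.

In this paper, we give a condition that is both necessary and sufficient. Like the classical condition of Chazan and Miranker for linear iterations [11], it involves a spectral radius, but our matrix depends only on the timetable and the group sizes. Our main contributions are as follows.

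- We attach an *overlap radius* $\rho$ to each route plan and prove that FedEx converges geometrically to a periodic steady state if $\gamma\le1/\rho$. No bound on the gradients or the heterogeneity is needed.
- We prove that every larger rate fails on some smooth strongly convex losses once the tours are long enough.
- We prove that a universal rate works for quadratic losses, so no analysis of quadratics can detect the growth of $\rho$.
- We estimate $\rho$ within an additive constant and derive a waiting rule that keeps it below $7$.

## II. Problem Formulation

We consider one server, $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and the objective $f=\frac1N\sum_i f_i$. A *route plan* partitions the clients into nonempty groups $\mathcal R_1,\dots,\mathcal R_K$ and gives transporter $k$ an integer RTT $\Delta_k\ge1$. One time slot is one local step. We write
$$R_k=|\mathcal R_k|,\qquad p_k=R_k/N,\qquad P=\operatorname{lcm}(\Delta_1,\dots,\Delta_K).$$

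To isolate the effect of the timetable, we use exact gradients. Local training with learning rate $\eta$, averaged over group $k$, is the map
$$T_k=\frac1{R_k}\sum_{i\in\mathcal R_k}(I-\eta\nabla f_i)^{\Delta_k},\tag{1}$$
where the power denotes composition. An update reaches the server two tours after the model on which it is based has left [2, Sec. IV-A]. The global model therefore evolves as
$$x^t=x^{t-1}+\gamma\sum_{k:\ \Delta_k\mid t,\ t\ge2\Delta_k}p_k\big(T_k(x^{t-2\Delta_k})-x^{t-2\Delta_k}\big).\tag{2}$$
The algorithms in [2] use $\gamma=1$, and FedEx-Sync is the case of equal RTTs.

Different groups pull the model in different directions at different times, so the natural steady state is periodic.

**Definition 1.** FedEx is *stable* on given losses if there is a $P$-periodic sequence $\bar x^t$ such that $\|x^t-\bar x^t\|\to0$ for every initial model $x^0$.

As in FedAvg, client drift may bias the steady state. If every $T_k$ fixes the minimizer of $f$, as happens with identical losses, then stability means convergence to that minimizer.

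## III. The Overlap Radius of a Route Plan

### A. Shipments

A *shipment* is a pair $e=(k,j)$ with $j\in\mathbb Z$. It departs at $r_e=j\Delta_k$ and arrives at $w_e=r_e+2\Delta_k$. We set $p_e=p_k$ and $T_e=T_k$. Two shipments *overlap*, written $e\sim e'$, if $[r_e,w_e)$ and $[r_{e'},w_{e'})$ intersect. In particular, $e\sim e$.

Let $E$ be the set of shipments with $0\le r_e<P$, and let $E_k\subset E$ contain those of transporter $k$. A family indexed by shipments is *periodic* if it is invariant under a time shift by $P$.

**Definition 2.** For $e,e'\in E$, let $M_{ee'}$ be $\sqrt{p_ep_{e'}}$ times the number of shifts of $e'$ by multiples of $P$ that overlap $e$. The *overlap radius* $\rho$ is the largest eigenvalue of $M$.

The matrix $M$ is symmetric and nonnegative. It is irreducible because consecutive shipments of a transporter overlap, as do all shipments departing at time $0$. The Perron–Frobenius theorem gives periodic weights $\theta_e>0$ with
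$$\sum_{e'\sim e}p_{e'}\theta_{e'}=\rho\,\theta_e.\tag{3}$$
Equivalently, maximizing over nonzero periodic $\alpha\ge0$,
$$\rho=\max_\alpha\frac{Q(\alpha)}{\sum_{e\in E}\alpha_e^2/p_e},\qquad Q(\alpha)=\sum_{e\in E}\sum_{e'\sim e}\alpha_e\alpha_{e'},\tag{4}$$
and $\alpha_e=p_e\theta_e$ attains the maximum. Multiplying all RTTs by the same integer leaves $\rho$ unchanged.

### B. FedEx-Sync and FedEx-Async

In FedEx-Sync, each shipment overlaps three shipments of every transporter. Constant weights solve (3), and $\rho=3$.

In FedEx-Async, $M$ can be very large, but $\rho$ is governed by the single number
$$\chi=\Big(\sum_kp_k\Delta_k\Big)^{1/2}\Big(\sum_k\frac{p_k}{\Delta_k}\Big)^{1/2}\ge1.$$

**Lemma 1.** For every route plan,
$$2\chi+1\le\rho\le2\chi+4.$$
Moreover, the quotient in (4) is at least $2\chi+1$ for some positive $\alpha$ that depends only on the transporter.

*Proof.* See Appendix A.

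## IV. Convergence Analysis

### A. Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth and strongly convex, and $0<\eta\le1/L$.

The modulus of strong convexity is arbitrary. Under Assumption 1, all $T_k$ are $q$-Lipschitz for some $q<1$.

### B. Convergence up to the Threshold

Recursion (2) can be written as
$$x^t=x^0+\sum_{0<w_e\le t}u_e,\qquad u_e=\gamma p_e\big(T_e(x^{r_e})-x^{r_e}\big)\quad(r_e\ge0).$$
Let $J_t=\{e:w_e>0,\ r_e<t\}$. The set $J_0$ contains one shipment per transporter. FedEx starts with $u_e=0$ on $J_0$, but it is useful to allow arbitrary values there.

The *state* $s_j$ consists of $x^{jP}$ and the $K$ updates with $r_e<jP<w_e$. It satisfies $s_{j+1}=\Psi(s_j)$ for a fixed map $\Psi$.

As in [2], we use a virtual sequence that counts updates before they arrive, namely $v^t=x^0+\sum_{e\in J_t}u_e$. Note that $v^{jP}$ is the sum of the entries of $s_j$. Put $x^r=x^0$ for $r<0$. If two shipments do not overlap, the model carried by the later one already contains the earlier update. Expanding the square therefore gives
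$$\|v^t\|^2=\|x^0\|^2+2\sum_{e\in J_t}\langle u_e,x^{r_e}\rangle+\sum_{\substack{e,e'\in J_t\\ e\sim e'}}\langle u_e,u_{e'}\rangle,\tag{5}$$
where the last sum is over ordered pairs. This identity holds for arbitrary vectors $u_e$.

**Theorem 1.** Under Assumption 1, FedEx is stable whenever $0<\gamma\le1/\rho$, and the convergence is geometric.

*Proof.* Take two trajectories from arbitrary states $s$ and $\tilde s$. Let $\xi^t$ and $u_e$ now denote the differences of their models and updates. For $r_e\ge0$ we have $\|\xi^{r_e}+u_e/(\gamma p_e)\|\le q\|\xi^{r_e}\|$, that is,
$$2\langle u_e,\xi^{r_e}\rangle+\frac{\|u_e\|^2}{\gamma p_e}\le-\gamma p_e(1-q^2)\|\xi^{r_e}\|^2.$$
Young's inequality and (3) give
$$\sum_{\substack{e,e'\in J_t\\ e\sim e'}}\langle u_e,u_{e'}\rangle\le\sum_{e\in J_t}\|u_e\|^2\sum_{e'\sim e}\frac{p_{e'}\theta_{e'}}{p_e\theta_e}=\rho\sum_{e\in J_t}\frac{\|u_e\|^2}{p_e}.$$
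Insert both bounds into (5), use $\rho\le1/\gamma$, and let $t\to\infty$. We obtain
$$\gamma(1-q^2)\sum_{r_e\ge0}p_e\|\xi^{r_e}\|^2\le\|\xi^0\|^2+\sum_{e\in J_0}\Big(2\langle u_e,\xi^0\rangle+\frac{\rho\|u_e\|^2}{p_e}\Big).\tag{6}$$

Let $d_j=\|\Psi^j(s)-\Psi^j(\tilde s)\|^2$. Every $jP$ is a departure time, and $\|u_e\|\le2\gamma\|\xi^{r_e}\|$ for $r_e\ge0$. Hence (6) gives $\sum_jd_j\le Cd_0$ with $C>1$ independent of the two states.

We finish with Datko's argument [12]. Restarting at period $n$ gives $\sum_{j\ge n}d_j\le Cd_n$. These tails thus shrink by a factor $1-1/C$ per period, and $d_n\le C(1-1/C)^nd_0$. Some power of $\Psi$ is therefore a contraction, so $\Psi$ has a unique fixed point that attracts all states geometrically. The models within a period are Lipschitz functions of the state at its start, which proves the claim. ∎

### C. Failure above the Threshold

The proof above discards almost everything we know about FedEx. It allows a different contraction for each shipment and ignores that these maps come from gradient descent. We now show in three steps that nothing was lost.

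The first step finds bad shipment-dependent maps, namely small planar rotations with angles proportional to $\theta_e$. This parallels the necessity of small-gain conditions under time-varying uncertainty [13].

**Lemma 2.** Let $\gamma>1/\rho$. There are periodic multipliers $\mu_e\in\mathbb C$ with $|\mu_e|<1$, and a number $\lambda\ne1$ with $|\lambda|=1$, such that the following holds. Run (2) on $\mathbb C$ from $z^0=1$, with shipment $e$ using the map $z\mapsto\mu_ez$. Then $z^t$ is bounded and
$$z^{jP}=c\lambda^j+o(1)\qquad\text{for some }c\ne0.$$
This remains true if each shipment departing at time $0$ uses any other multiplier of its transporter. If $\gamma>1/(2\chi+1)$, then $\mu_e$ can be chosen to depend only on the transporter.

*Proof.* See Appendix B.

In FedEx, a group applies the same map on every tour. The second step shows that the periodic motion of the global model can serve as a clock that tells a group which shipment it is handling.

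**Lemma 3.** For every $\gamma>0$ there are $b\in(0,1)$, $\delta>0$ and $(1-b)$-Lipschitz maps $S_k:\mathbb R^K\to\mathbb R^K$ with the following property. The trajectory $y^t$ of (2) with maps $S_k$ and $y^0=0$ is bounded, and $\|y^r-y^{r'}\|\ge2\delta$ whenever $r,r'$ are positive multiples of the same $\Delta_k$ and $r\not\equiv r'\pmod P$.

*Proof.* See Appendix C.

The third step shows that sufficiently long local training can reproduce any contraction.

**Lemma 4.** For each $q<1$ there is a constant $C(q)$ with the following property. Let $X\subset\mathbb R^d$ be bounded, let $T:X\to\mathbb R^d$ be $q$-Lipschitz, and let $R\ge2$. If $0<\eta\le1/L$ and $\eta Ln\ge C(q)$, then there are $L$-smooth strongly convex losses $f_1,\dots,f_R$ on $\mathbb R^{4d+1}$ such that
$$\frac1R\sum_{i=1}^R(I-\eta\nabla f_i)^n(x,0)=(T(x),0)\qquad\text{for all }x\in X.$$
If $0\in X$ and $T(0)=0$, then also $\sum_i\nabla f_i(0)=0$.

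*Proof.* See Appendix D.

**Theorem 2.** Fix a route plan with all $R_k\ge2$ and a rate $\gamma>1/\rho$. There is a constant $C$ such that the following holds for every $0<\eta\le1/L$ and every integer $m$ with $\eta Lm\ge C$. For some losses on $\mathbb R^{4K+9}$ satisfying Assumption 1 and some initial model, FedEx with RTTs $m\Delta_1,\dots,m\Delta_K$ satisfies
$$\liminf_{j\to\infty}\|x^{(j+1)mP}-x^{jmP}\|>0.$$
In particular, it is not stable. If $\gamma>1/(2\chi+1)$, the losses can be chosen on $\mathbb R^9$ and such that every $T_k$ fixes the minimizer of $f$.

*Proof.* Apply Lemmas 2 and 3 to the unscaled plan. For $e\in E_k$, let
$$Y_e=\{y^r:\ r>0,\ r\equiv r_e\ (\mathrm{mod}\ P)\}.$$
For each $k$, these sets are at mutual distance at least $2\delta$. Add $y^0$ to the nearest of them. By the triangle inequality, their mutual distances remain at least $\delta$.

Let $Z=\{z\in\mathbb C:|z|\le b\delta/4\}$. On the bounded set $X_k=\bigcup_{e\in E_k}Y_e\times Z\subset\mathbb R^{K+2}$, define
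$$\tilde T_k(y,z)=(S_k(y),\mu_ez)\qquad\text{for }y\in Y_e.$$
Within one piece, this map has Lipschitz constant at most $\max(1-b,|\mu_e|)$. For points in different pieces, the distance between the images is at most
$$(1-b)\|y-y'\|+b\delta/2\le(1-b/2)\|y-y'\|.$$
Thus $\tilde T_k$ is a contraction.

Choose $a>0$ so small that $az^t\in Z$ for all $t$, where $z^t$ is the trajectory of Lemma 2 with the initial multipliers selected by the placement of $y^0$. By induction, (2) with maps $\tilde T_k$ and initial model $(0,a)$ evaluates $\tilde T_k$ only on $X_k$ and produces $(y^t,az^t)$. Moreover,
$$|az^{(j+1)P}-az^{jP}|\to a|c||\lambda-1|>0.$$

Now realize $\tilde T_k$ by Lemma 4 with $R=R_k$ and $n=m\Delta_k$. The scaled plan follows the same recursion $m$ times more slowly, so $x^{mt}=(y^t,az^t,0)$. This proves the first claim.

If $\gamma>1/(2\chi+1)$, no clock is needed. Apply Lemma 4 directly to the maps $z\mapsto\mu_kz$ on a disc centered at $0$ that contains the trajectory. Then $T_k(0)=0$ and $\nabla f(0)=0$. ∎

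**Remark 1.** Theorems 1 and 2 show that $1/\rho$ is exactly the largest rate that is safe at all tour lengths. Since $\chi>1$ unless all RTTs agree, only synchronized plans tolerate $\gamma=1/3$. No plan tolerates the rate $\gamma=1$ used in [2].

**Remark 2.** On the nine-dimensional instance, FedEx converges to the exact minimizer for every $\gamma\le1/\rho$. The failure at the larger rate is therefore not a bias of the fixed point.

**Remark 3.** Theorem 2 is a worst-case statement. Its losses are heterogeneous and ill-conditioned, and its oscillation is bounded and may be small compared with the clients' local drift. Short tours or special losses can tolerate larger rates.

### D. Quadratic Losses

For quadratic losses, each $T_k$ has a symmetric linear part, which excludes the rotations of Lemma 2. The matrices of different groups need not commute, and they act on arbitrarily many time scales. Nevertheless, a single rate works for all plans.

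**Theorem 3.** Suppose that Assumption 1 holds and all losses are quadratic. If $0<\gamma\le1/100$, then FedEx is stable for every route plan and in every dimension.

*Proof.* See Appendix E.

## V. Client Assignment and Route Design

The route design in [2] minimizes $\max_k\Delta_k$ for FedEx-Sync and $\sum_kR_k\Delta_k^2$ for FedEx-Async. Neither objective penalizes a short tour, whereas Lemma 1 shows that short tours can hurt stability. Full synchronization removes this effect, but it makes every transporter as slow as the slowest one.

It is enough to wait for the *average* RTT. Let $\bar\Delta=\sum_kp_k\Delta_k$, and extend the round of transporter $k$ to
$$\Delta_k'=\max(\Delta_k,\lfloor\bar\Delta\rfloor).$$
As in FedEx-Sync, its clients keep training during the wait.

**Theorem 4.** The modified plan has the same maximum RTT and satisfies
$$\sum_kR_k(\Delta_k')^2\le\frac43\sum_kR_k\Delta_k^2,\qquad\rho'<7.$$
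Under Assumption 1, it is therefore stable for all $0<\gamma\le1/7$.

*Proof.* Let $D=\lfloor\bar\Delta\rfloor\ge1$. The maximum RTT is unchanged because $D\le\max_k\Delta_k$. Since $\Delta_k'\le\Delta_k+D-1$, the new arithmetic mean is below $2D$. The new harmonic mean is at least $D$. Lemma 1 gives $\rho'\le2\sqrt2+4<7$.

Next, put $\ell_k=\Delta_k/\bar\Delta$. The identity $\frac13(\ell-2)^2-(1-\ell^2)=\frac13(2\ell-1)^2$ implies
$$\max(\ell_k,1)^2\le\ell_k^2+\tfrac13(\ell_k-2)^2.$$
Because $\sum_kp_k\ell_k=1$, we have $\sum_kp_k(\ell_k-2)^2=\sum_kp_k\ell_k^2$. Averaging gives the factor $4/3$. ∎

## VI. Examples

We illustrate the results with two exact calculations.

**Impact of routes.** Place two equal clusters of clients at travel times $1$ and $D$ from the server, and let $K=2$. Giving each cluster its own transporter minimizes both objectives of [2]. Here $2\chi=\sqrt D+1/\sqrt D$, so the largest safe rate is asymptotically $1/\sqrt D$. A maximum-delay rule would prescribe a rate of order $1/D$. After the waiting rule is applied, $1/7$ is safe for every $D$.

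**Divergence with identical clients.** Undamped FedEx-Async can diverge on the simplest losses. Take two equal groups with RTTs $2$ and $3$, scalar losses $f_i(x)=Lx^2/2$, $\eta=1/L$ and $\gamma=1$. Then $T_1=T_2=0$. In this example only, set $x^t=0$ for $t<0$. By (2), each period multiplies the vector $(x^{6j},x^{6j-2},x^{6j-3})^\top$ by
$$\frac14\begin{pmatrix}-2&-1&-2\\2&-2&-2\\4&-2&-2\end{pmatrix}.$$
The eigenvalues are the roots of $16\lambda^3+24\lambda^2+18\lambda+1$. This polynomial is increasing on $\mathbb R$, and its real root lies in $(-1/16,0)$. The three roots have product $-1/16$, so the two complex roots have modulus above $1$.

The initial vector $(x^0,0,0)^\top$ is not an eigenvector. Hence the trajectory grows exponentially from every $x^0\ne0$. This does not contradict [2], whose bounded-gradient assumption excludes quadratics.

## VII. Conclusion

We have determined the largest server learning rate for which FedEx is stable on smooth strongly convex losses at all tour lengths. It is the reciprocal of the overlap radius, which is governed by the ratio of the arithmetic to the harmonic mean RTT. Waiting for the average RTT keeps this radius bounded at a small routing cost. For quadratic losses a universal rate exists even without waiting. Our constant $1/100$ is not optimized, and its best value remains open.

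## Appendix A: Proof of Lemma 1

Define $a,b,c\in\mathbb R^K$ by $a_k=\sqrt{p_k\Delta_k}$, $b_k=\sqrt{p_k/\Delta_k}$ and $c_k=\sqrt{p_k}$. Then $\|c\|=1$, and
$$\max_{\|y\|=1}4\langle a,y\rangle\langle b,y\rangle=2\|a\|\|b\|+2\langle a,b\rangle=2\chi+2.\tag{7}$$
The maximum is attained at the unit bisector of $a$ and $b$, which has positive entries.

*Lower bound.* Fix transporters $k,l$ and let $g=\gcd(\Delta_k,\Delta_l)$. Their shipments $e,e'$ overlap exactly when $-2\Delta_l<r_{e'}-r_e<2\Delta_k$. This range contains $2(\Delta_k+\Delta_l)/g-1$ multiples of $g$. Each of them occurs for $Pg/(\Delta_k\Delta_l)$ pairs with $e\in E_k$.

Let $y$ attain (7), and put $\alpha_e=y_k\sqrt{p_k\Delta_k/P}$ on $E_k$. The denominator in (4) equals $1$. Since $g\le\sqrt{\Delta_k\Delta_l}$,
$$Q(\alpha)=\sum_{k,l}c_kc_ly_ky_l\frac{2\Delta_k+2\Delta_l-\gcd(\Delta_k,\Delta_l)}{\sqrt{\Delta_k\Delta_l}}\ge4\langle a,y\rangle\langle b,y\rangle-\langle c,y\rangle^2\ge2\chi+1.$$

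*Upper bound.* Given periodic $\alpha\ge0$, put $y_k=(\sum_{e\in E_k}\alpha_e^2/p_k)^{1/2}$. Let $Q_{kl}$ be the sum of $\alpha_e\alpha_{e'}$ over $e\in E_k$ and shipments $e'$ of transporter $l$ with $r_e\in[r_{e'},w_{e'})$. Of two overlapping shipments, one departs while the other is in transit. By periodicity, $Q(\alpha)\le\sum_{k,l}(Q_{kl}+Q_{lk})$.

Each departure lies in exactly two intervals of transporter $l$. Each such interval contains at most $2\Delta_l/\Delta_k+1$ departures of transporter $k$. Cauchy–Schwarz and periodicity give
$$Q_{kl}\le c_kc_ly_ky_l\sqrt{4\Delta_l/\Delta_k+2}.$$
For $h\ge1$, we have $\sqrt{4h+2}\le2\sqrt h+\frac12$ and $\sqrt{4/h+2}\le2/\sqrt h+\sqrt2$. Therefore
$$Q(\alpha)\le4\langle a,y\rangle\langle b,y\rangle+2\langle c,y\rangle^2\le(2\chi+4)\|y\|^2.\qquad∎$$

## Appendix B: Proof of Lemma 2

*Small gains.* Consider the scalar recursion $u_e=-\beta_ez^{r_e}$ with periodic complex gains $\beta$. Its period map is a matrix $\Phi(\beta)$ on $\mathbb C^{K+1}$ that is polynomial in $\beta$. The matrix $\Pi_0=\Phi(0)$ sends a state with entry sum $v$ to $(v,0,\dots,0)$, so it is a rank-one projection.

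For small $\beta$, the matrix $\Phi(\beta)$ thus has a simple eigenvalue $\lambda$ near $1$, depending continuously on $\beta$, and all other eigenvalues are near $0$. The spectral projection $\Pi$ of $\lambda$ satisfies
$$\Pi=\Pi_0+O(\|\beta\|),\qquad\Phi(\beta)^j=\lambda^j\Pi+O(2^{-j}),\tag{8}$$
uniformly in small $\beta$.

Start the recursion at the corresponding eigenvector with entry sum $1$. Then $z^t=1+O(\|\beta\|)$ for $0\le t\le P$, $v^0=1$, and
$$\lambda=v^P=1+\sum_{e\in E}u_e=1-\sum_{e\in E}\beta_e+O(\|\beta\|^2).\tag{9}$$

*Pure rotations.* Let $\theta$ be any positive periodic family with
$$\Gamma:=\gamma\,Q\big((p_e\theta_e)_e\big)-\sum_{e\in E}p_e\theta_e^2>0.$$
The weights in (3) qualify because $\gamma\rho>1$. If $\gamma>1/(2\chi+1)$, Lemma 1 supplies such a family that depends only on the transporter. For small $\varepsilon>0$ and $\kappa\in[1-\varepsilon,1]$, set
$$\mu_e=\kappa\exp(\mathrm i\varepsilon\theta_e),\qquad\beta_e=\gamma p_e(1-\mu_e).$$

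First take $\kappa=1$. Along the eigenvector trajectory, $u_e=\mathrm i\varepsilon\gamma p_e\theta_e+O(\varepsilon^2)$ for $e\in E$. The same holds for $e\in J_0$, because a shift by $P$ multiplies $u_e$ by $\lambda$. Since $|\mu_e|=1$, the real inner product on $\mathbb C$ satisfies $2\langle u_e,z^{r_e}\rangle=-|u_e|^2/(\gamma p_e)$ for $e\in E$.

Subtract (5) at $t=0$ from (5) at $t=P$. The remaining overlapping pairs are those whose later departure lies in $[0,P)$. They represent each ordered overlapping pair exactly once modulo shifts by $P$. Hence
$$|\lambda|^2-1=\varepsilon^2\gamma\Gamma+O(\varepsilon^3)>0.$$

*Damping.* By (9), uniformly in $\kappa\in[1-\varepsilon,1]$,
$$\lambda=1-\gamma(1-\kappa)\sum_{e\in E}p_e+\mathrm i\varepsilon\gamma\sum_{e\in E}p_e\theta_e+O(\varepsilon^2).$$
Thus $\operatorname{Im}\lambda>0$ throughout, and $|\lambda|<1$ at $\kappa=1-\varepsilon$. By continuity, some $\kappa<1$ gives $|\lambda|=1$ and $\lambda\ne1$.

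Finally, start from the state $(1,0,\dots,0)$. For every allowed choice of initial multipliers, $s_1=(1,0,\dots,0)+O(\varepsilon)$. By (8), $s_j=\lambda^{j-1}\Pi s_1+O(2^{-j})$. The first entry of $\Pi s_1$ is $1+O(\varepsilon)\ne0$, which proves both the asymptotic formula and boundedness. ∎

## Appendix C: Proof of Lemma 3

*An exact clock.* Let $h_k$ be the $k$-th standard basis vector of $\mathbb R^K$ minus $\frac1K(1,\dots,1)$. A linear combination of the $h_k$ vanishes exactly when its coefficients are all equal.

Run (2) from $0$ with the translations $y\mapsto y+\Delta_kh_k/(\gamma p_k)$. Each arrival of transporter $k$ adds $\Delta_kh_k$, so the trajectory is
$$\hat y^t=-\sum_k\ell_k(t)h_k,\qquad\ell_k(t)=t-\Delta_k\max(\lfloor t/\Delta_k\rfloor-1,0).$$
For $t\ge\Delta_k$ we have $\ell_k(t)=\Delta_k+(t\bmod\Delta_k)$. Thus $\hat y^t$ is $P$-periodic from time $P$ on and takes finitely many values.

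Suppose that $\hat y^r=\hat y^{r'}$ for positive multiples $r,r'$ of $\Delta_k$. Then $\ell_l(r)-\ell_l(r')$ is independent of $l$, and it vanishes for $l=k$. Since $\ell_l(t)\equiv t\pmod{\Delta_l}$ for all $l$, it follows that $r\equiv r'\pmod P$. So $\hat y$ has the required separation property.

*Making the maps contract.* Let $\bar y$ be the mean of $\hat y^{r_e+P}$ over $e\in E$, with weights proportional to $p_e$. Define
$$S_k(y)=y+\frac{\Delta_kh_k}{\gamma p_k}-b(y-\bar y).$$
It suffices to show that $\sup_t\|y^t-\hat y^t\|=O(b)$ as $b\to0$.

The difference $\xi=y-\hat y$ has updates $-\beta_e\xi^{r_e}-\beta_e(\hat y^{r_e}-\bar y)$, where $\beta_e=b\gamma p_e$. In each coordinate, its states satisfy
$$s_1=O(b),\qquad s_{j+1}=\Phi(\beta)s_j+\varphi\quad(j\ge1),$$
with a fixed vector $\varphi=O(b)$.

By the choice of $\bar y$, the forcing terms sum to zero over a period. The entries of $\varphi$ therefore sum to $O(b^2)$, and (8) gives $\Pi\varphi=O(b^2)$. By (9), $|\lambda|\le1-cb$ for some $c>0$. Using (8) again,
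$$\|s_j\|\le O(b)+\sum_{n\ge0}\Big((1-cb)^nO(b^2)+2^{-n}O(b)\Big)=O(b)$$
uniformly in $j$. The same bound follows within each period. ∎

## Appendix D: Proof of Lemma 4

We move the points of $X$ to their images in a larger space without increasing any distance, an idea related to Alexander's leapfrog motion [14]. We choose a motion whose steps are gradients of convex functions and then build the losses by interpolation. Interpolation is also used to construct cycles of first-order methods in [15].

We need the following result, proved for finite sets in [16] and for arbitrary sets in [17]. Suppose that values $\phi(z)$ and vectors $G(z)$ on a subset of a Euclidean space satisfy
$$\phi(z)-\phi(z')-\langle G(z'),z-z'\rangle\ge\frac1L\|G(z)-G(z')\|^2\tag{10}$$
for all $z,z'$ in the subset. Then some convex $(L/2)$-smooth function on the whole space has these values and gradients.

*The local trajectories.* Choose $\sigma_1,\dots,\sigma_R$ with sum zero and $\frac12\le|\sigma_i|\le1$, using pairs $\pm1$ and at most one triple $1,-\frac12,-\frac12$. Put
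$$\bar q=\frac{1+q}2,\qquad h=\sqrt{\bar q^2-q^2},\qquad\kappa=\bar q^{1/n},\qquad\nu=\frac{1-\kappa}\eta.$$
Fix a client $i$. Define $a(x)=(x,0)$ and $b(x)=(T(x),h\sigma_ix)/\bar q$ in $\mathbb R^{2d}$, and let
$$\zeta_\omega(x)=\begin{cases}(\cos\omega\;a(x),\ \sin\omega\;b(x)),&0\le\omega\le\pi/2,\\(-\cos\omega\;b(x),\ \sin\omega\;b(x)),&\pi/2\le\omega\le\pi.\end{cases}$$

Taking $C(q)\ge2$ ensures $n\ge2$. Choose $0=\omega_0<\dots<\omega_n=\pi$, including $\pi/2$, with gaps at most $2\pi/n$. Set
$$z_j(x)=\kappa^j\zeta_{\omega_j}(x),\qquad g_j(x)=\frac{z_j(x)-z_{j+1}(x)}\eta,\qquad c_j=A\sigma_i(1-\kappa^j).$$
The coordinate $c_j$ counts the local steps. The large constant $A$ is common to the $R$ clients and is chosen below.

For $x,x'\in X$, write $[z]=z(x)-z(x')$. We have
$$\tfrac h2\|x-x'\|\le\|[b]\|\le\|x-x'\|=\|[a]\|.$$
Hence $\|[\zeta_\omega]\|$ is nonincreasing in $\omega$ and lies between $\frac h2\|x-x'\|$ and $\|x-x'\|$. Also, $[\zeta_\omega]$ is $\|x-x'\|$-Lipschitz in $\omega$. It follows that $\|[z_{j+1}]\|\le\kappa\|[z_j]\|$ and that
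$$\langle[g_j],[z_j]\rangle\ge\nu\|[z_j]\|^2,\qquad\|[g_j]\|\le\Lambda\|[z_j]\|,\qquad\Lambda=\frac{2(1-\kappa+2\pi/n)}{h\eta}.\tag{11}$$

Since $(1-\bar q)/n\le1-\kappa\le\ln(1/\bar q)/n$, a suitable $C(q)$ gives $4\Lambda^2/\nu\le C(q)/(\eta n)\le L$. As $\Lambda\ge\nu$, this also gives $\nu\le L/4$.

*Interpolation.* For $x\in X$ and $0\le j<n$, the points $(z_j(x),c_j)$ are distinct. At these points prescribe
$$G=\Big(g_j-\frac\nu2z_j,\ \frac\nu2c_j-\nu A\sigma_i\Big),\qquad\phi=\frac12\Big\langle g_j-\frac\nu2z_j,z_j\Big\rangle+\frac\nu4c_j^2-\nu A\sigma_ic_j.$$

Consider first two points with the same $j$. The angles $\omega_j,\omega_{j+1}$ lie in the same half of $[0,\pi]$, so $\langle g_j(x),z_j(x')\rangle$ is symmetric in $x,x'$. The left side of (10) therefore equals
$$\tfrac12\big\langle[g_j]-\tfrac\nu2[z_j],[z_j]\big\rangle\ge\tfrac\nu4\|[z_j]\|^2.$$
By (11), the right side is at most
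$$\|[g_j]\|^2/L\le\Lambda^2\|[z_j]\|^2/L\le\tfrac\nu4\|[z_j]\|^2.$$

Now consider two points with $j\ne j'$. The last coordinate contributes $\frac\nu4(1-\nu/L)(c_j-c_{j'})^2$ to the left side minus the right side of (10). This is a positive multiple of $A^2$. All other terms are bounded independently of $A$, because $X$ is bounded. Thus (10) holds for all pairs when $A$ is large.

Let $f_i$ be the interpolating function plus $\frac\nu4\|\cdot\|^2$. It is strongly convex and $L$-smooth, and
$$\nabla f_i(z_j,c_j)=\big(g_j,\ \nu(c_j-A\sigma_i)\big).$$
A gradient step therefore sends $(z_j,c_j)$ to $(z_{j+1},c_{j+1})$. After $n$ steps, $(x,0)$ has moved to
$$\big(T(x),\ h\sigma_ix,\ 0,\ A\sigma_i(1-\bar q)\big).$$
Averaging over $i$ gives $(T(x),0)$. If $T(0)=0$, then $\nabla f_i(0)=(0,-\nu A\sigma_i)$, and these vectors sum to zero. ∎

## Appendix E: Proof of Theorem 3

The map $\Psi$ is affine, so it suffices to show that every trajectory $\xi^t$ of the homogeneous recursion tends to zero, from any initial state.

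By (1), its updates are $u_e=-C_e\xi^{r_e}$ for $r_e\ge0$, where $C_e=C_k$ is symmetric and $0\prec C_k\preceq\gamma p_kI$. Write $\langle y,y'\rangle_e=\langle y,C_ey'\rangle$, and let $\|\cdot\|_e=\|\cdot\|_k$ be the corresponding norm. Define
$$\hat\xi_e=-C_e^{-1}u_e,\qquad\bar\xi_e=\tfrac12(\xi^{w_e-1}+\xi^{w_e}).$$
Thus $\hat\xi_e=\xi^{r_e}$ outside $J_0$. For a horizon $H$, let
$$\mathcal E=\sum_{e\in J_H}\|\hat\xi_e\|_e^2,\qquad V=\max_{0\le t_0<\dots<t_n\le H}\sum_j\|\xi^{t_{j+1}}-\xi^{t_j}\|^2.$$
We bound each of these quantities by the other. Implicit constants below may depend on the trajectory but not on $H$.

*Three preliminary facts.* The shipments of one transporter split into two families of disjoint intervals. By convexity of the squared norm and $\sum_kp_k=1$,
$$\sum_{0<w_e\le H}\|\bar\xi_e-\hat\xi_e\|_e^2\le2\gamma V+O(1).\tag{12}$$

Next, compare $\xi^t$ with its value at the latest departure of transporter $k$. For each fixed offset from that departure, the squared Euclidean differences sum to at most $V$. The triangle inequality gives
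$$\Big(\sum_k\frac1{\Delta_k}\sum_{0\le t<H}\|\xi^t\|_k^2\Big)^{1/2}\le\sqrt{\mathcal E}+\sqrt{\gamma V}.\tag{13}$$

Finally, for $0\le a\le b$ and any vector $y$, telescoping gives
$$\|\xi^b-y\|^2-\|\xi^a-y\|^2=-2\sum_{a<w_e\le b}\langle\hat\xi_e,\bar\xi_e-y\rangle_e.\tag{14}$$

*Bounding $\mathcal E$.* Use (14) with $a=0$, $b=H$, $y=0$, together with
$$2\langle\hat\xi_e,\bar\xi_e\rangle_e\ge\|\hat\xi_e\|_e^2-\|\bar\xi_e-\hat\xi_e\|_e^2.$$
By (12), the shipments that have arrived contribute at most $2\gamma V+O(1)$ to $\mathcal E$. Each transporter has at most two other shipments in $J_H$, and $\|\xi^t\|^2\le2V+2\|\xi^0\|^2$ for $t\le H$. Hence
$$\mathcal E\le6\gamma V+O(1).\tag{15}$$

*Bounding $V$.* Take a family of intervals attaining $V$. In each interval $I=(a,b]$, choose $c_I$ uniformly from $\{a,\dots,b-1\}$. Applying (14) with $y=\xi^{c_I}$ on both sides of $c_I$ gives
$$\|\xi^b-\xi^a\|^2\le2\|\xi^b-\xi^{c_I}\|^2+2\|\xi^a-\xi^{c_I}\|^2\le4\sum_{w_e\in I}\|\hat\xi_e\|_e\|\bar\xi_e-\xi^{c_I}\|_e.$$
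By Cauchy–Schwarz,
$$V\le4\sqrt{\mathcal EW},\qquad W=\mathbb E\sum_I\sum_{w_e\in I}\|\bar\xi_e-\xi^{c_I}\|_e^2.$$

Split the terms of $W$ by comparing $|I|=b-a$ with the RTT $\Delta_k$ of the shipment.

- If $|I|\le\Delta_k$, transporter $k$ has at most one arrival in $I$. These terms total at most $\sum_k\gamma p_kV=\gamma V$.
- If $|I|>\Delta_k$, it has at most $2|I|/\Delta_k$ arrivals in $I$. We bound $\bar\xi_e$ by (12) and $\xi^{c_I}$ by (13). The square root of the total of these terms is at most
$$\sqrt{\mathcal E}+\sqrt{2\gamma V}+\sqrt2\big(\sqrt{\mathcal E}+\sqrt{\gamma V}\big)+O(1).$$

Together with (15), this yields
$$V\le4\sqrt6\Big((1+\sqrt2)\sqrt6+1+2\sqrt2\Big)\gamma V+O(1+\sqrt V)\le96\gamma V+O(1+\sqrt V).$$
For $\gamma\le1/100$, the quantity $V$ is therefore bounded in $H$, and so is $\mathcal E$. Since each $C_k$ is positive definite, $\xi^{r_e}\to0$ and $u_e\to0$. The linear part of $\Psi$ thus has spectral radius below $1$, which proves stability. ∎
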